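\documentclass{scrartcl}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Rplus}{\mathbb{R}_+}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the minimality criterion for the quadratic vector equation of
Markovian Binary Trees: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Bini, Meini and Poloni on
the equation $x=a+b(x,x)$ of Markovian Binary Trees: when the mean offspring
matrix is irreducible, a positive solution is minimal if and only if the
Jacobian of $x-a-b(x,x)$ at that solution is an M-matrix. Both implications are
read off one known identity, using the fact that the Jacobian of $b(x,x)$ is
linear in $x$. The proof needs neither the Perron--Frobenius theorem nor the
theory of M-matrices, and it does not treat the singular case separately.
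Moreover, assuming that the minimal solution is positive, we recover the results
of the same authors on the limit of the Perron iteration and on the splitting of
reducible problems.
\end{abstract}

\section{Introduction}

Markovian Binary Trees are multitype branching processes in which an individual
either dies or is replaced by two individuals; see \cite{BKT} for the model and
its uses. Their extinction probabilities are the entries of the minimal solution
$x^\ast$ of the quadratic vector equation (QVE)
\begin{equation}\label{qve}
 x=f(x),\qquad f(x):=a+b(x,x).
\end{equation}
Here $a\in\Rplus^N$, the bilinear map $b$ is given by
$b(x,y)_i=\sum_{j,k}b_{ijk}x_jy_k$ with $b_{ijk}\geq0$, and $e=(1,\dots,1)^T$
satisfies \eqref{qve}. Inequalities are entrywise, and $x>0$ means that every
entry of $x$ is positive. A \emph{solution} is always a nonnegative one, and it
is \emph{minimal} if it lies below all the others. We set
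\[
 J_x:=b(x,\cdot)+b(\cdot,x),\qquad R:=J_e,\qquad F'_x:=I-J_x,
\]
so that $R$ is the mean offspring matrix and $F'_x$ is the Jacobian of
$F(x):=x-f(x)$.

Bini, Meini and Poloni \cite[Theorem~2]{BMP} prove that, for irreducible $R$, a
solution $x>0$ is minimal if and only if $F'_x$ is an M-matrix. They take the
``only if'' part from \cite[Theorem~6 and Corollary~7]{Pol}, where it is
obtained from the asymptotic convergence rate of a fixed-point iteration and an
induction on the dimension. For the ``if'' part they distinguish two cases. The
nonsingular one uses the nonnegativity of the inverse of an M-matrix. The
singular one uses the ``only if'' part and the strict monotonicity of the Perron
value of an irreducible matrix.

Closely related results are known in other settings. After the scaling that
takes $x$ to $e$, the statement becomes a form of the classical extinction
criterion for multitype branching processes \cite[Chapter~II]{Har},
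\cite[Proposition~3.1]{EGK}; we do not use that criterion. For strongly
connected polynomial systems with $x^\ast>0$, Esparza, Kiefer and Luttenberger
\cite{EKL} obtain a vector $d>0$ with $J_{x^\ast}d\leq d$. The work closest to
ours is that of Etessami, Stewart and Yannakakis
\cite[Lemmas~3.3 and~3.5]{ESY}, who state the midpoint identity \eqref{mid}
below and apply it to $e$ and $x^\ast$ to get such a vector explicitly. We
borrow this idea, as well as the standard device of moving a solution along an
eigenvector to produce a supersolution. These two ideas already give a shorter
route than that of \cite{BMP}, if one adds the existence of a Perron vector for
one implication and the strict monotonicity of the Perron value for the other.

In this paper we remove the Perron--Frobenius theory as well. Since \eqref{qve}
has no linear term, an inequality $m\leq\theta x$ between vectors gives the
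inequality $J_m\leq\theta J_x$ between matrices, with the \emph{same factor}
$\theta$. Hence, when $m$ is the midpoint in \eqref{mid}, the strict inequality
between spectral radii is visible on a single test vector. The opposite
comparison proves the other implication, with no remainder term to estimate.
This use of homogeneity is the only step that we claim as new. The resulting
proof takes two short paragraphs, independent of each other, and two classical
lemmas which we prove in a few lines each.

The paper is organized as follows. Section~\ref{sec:tools} contains the identity
and the two lemmas, and Section~\ref{sec:min} the proof of the criterion. Under
the assumption $x^\ast>0$, we then recover \cite[Theorem~3]{BMP} on the Perron
iteration in Section~\ref{sec:lim}, and \cite[Theorem~1]{BMP} on reducible $R$
in Section~\ref{sec:red}. Section~\ref{sec:conc} contains some final comments.

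\section{Classical tools}\label{sec:tools}

The map $f$ is nondecreasing on $\Rplus^N$. The entries of $J_x$ are
$(J_x)_{ij}=\sum_k(b_{ijk}+b_{ikj})x_k$. Thus $J_x$ has the zero pattern of $R$
whenever $x>0$, and
\begin{equation}\label{hom}
 J_{\theta x}=\theta J_x,\qquad\qquad 0\leq J_u\leq J_v\quad\text{if }0\leq u\leq v.
\end{equation}
Expanding $b(x+y,x-y)+b(x-y,x+y)=2b(x,x)-2b(y,y)$ gives the midpoint identity
\cite[Lemma~3.3]{ESY}
\begin{equation}\label{mid}
 f(x)-f(y)=J_m(x-y),\qquad m=\tfrac12(x+y).
\end{equation}

We call $y\geq0$ a \emph{supersolution} if $f(y)\leq y$. The first lemma is the
fixed-point argument of Knaster and Tarski \cite{Tar}; compare
\cite[Lemma~5]{Pol}.

\begin{lemma}\label{super}
Equation \eqref{qve} has a solution $x^\ast$ which lies below every
supersolution. In particular, $x^\ast$ is the minimal solution.
\end{lemma}
\begin{proof}
Let $x^\ast$ be the entrywise infimum of the supersolutions, among which is $e$.
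For each supersolution $y$ we have $f(x^\ast)\leq f(y)\leq y$, so
$f(x^\ast)\leq x^\ast$. Applying $f$ shows that $f(x^\ast)$ is a supersolution,
so $x^\ast\leq f(x^\ast)$.
\end{proof}

The second lemma is the elementary Collatz--Wielandt formula for the spectral
radius $\rho$; see \cite{Wie}.

\begin{lemma}\label{cw}
For a square matrix $A\geq0$, $\rho(A)$ is the largest real number $c$ such that
$Ad\geq cd$ for some $d\geq0$, $d\neq0$.
\end{lemma}
\begin{proof}
If $v$ is a complex eigenvector for an eigenvalue of modulus $\rho(A)$, then
$A|v|\geq|Av|=\rho(A)|v|$. If $d\geq0$ and $Ad\geq cd$ with $c>\rho(A)$, then
$d\leq(A/c)^kd\to0$, so $d=0$.
\end{proof}

An \emph{M-matrix}, possibly singular, is a matrix $sI-A$ with $A\geq0$ and
$\rho(A)\leq s$. The choice of $s$ is immaterial, since
$\rho(A+tI)=\rho(A)+t$ for $t\geq0$ by Lemma~\ref{cw}. So, for $x\geq 0$, the
matrix $F'_x$ is an M-matrix exactly when $\rho(J_x)\leq1$.

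\section{The characterization of minimality}\label{sec:min}

We can now prove \cite[Theorem~2]{BMP}. We do not assume that $x^\ast>0$ or that
$\rho(R)>1$.

\begin{theorem}\label{main}
Let $R$ be irreducible. A solution $x>0$ of \eqref{qve} is minimal if and only
if $F'_x$ is an M-matrix.
\end{theorem}
\begin{proof}
Put $\rho:=\rho(J_x)$. We show that $\rho>1$ if and only if $x\neq x^\ast$.

Let $\rho>1$. By Lemma~\ref{cw} there is $d\geq0$, $d\neq0$, with
$J_xd\geq\rho d$. As $x>0$, we may scale $d$ so that $y:=x-d\geq x/\rho$. The
midpoint $m$ of $x$ and $y$ also satisfies $m\geq x/\rho$, so \eqref{mid} and
\eqref{hom} give
\[
 x-f(y)=J_md\geq\rho^{-1}J_xd\geq d.
\]
Hence $f(y)\leq y$, and Lemma~\ref{super} yields $x^\ast\leq x-d$. Thus
$x\neq x^\ast$.

Let $x\neq x^\ast$, and put $d:=x-x^\ast\geq0$ and $m:=\frac12(x+x^\ast)>0$. By
\eqref{mid}, $d=J_md$. Therefore $d_j>0$ and $R_{ij}>0$ imply $d_i>0$; since
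$d\neq0$ and $R$ is irreducible, $d>0$. So $m=x-d/2\leq\theta x$ for some
$0<\theta<1$, and \eqref{hom} gives
\[
 d=J_md\leq\theta J_xd.
\]
By Lemma~\ref{cw}, $\rho\geq1/\theta>1$.
\end{proof}

Notice that irreducibility serves only to pass from $d\neq0$ to $d>0$. In
particular, the first half of the proof shows that $F'_{x^\ast}$ is an M-matrix
whenever $x^\ast>0$, for any $R$; this is \cite[Corollary~7]{Pol} for the
equation \eqref{qve}. In the second half the hypothesis cannot simply be
dropped: for $f(x)=(x_1x_2,\,1)^T$ we have $\rho(J_e)=1$, while
$x^\ast=(0,1)^T\neq e$.

\section{On the limit point of the Perron iteration}\label{sec:lim}

Let $H_y:=b(\cdot,e)+b(e-y,\cdot)$. By bilinearity, $H_yy=e-f(e-y)$, so
$f(e-y)=e-y$ if and only if $H_yy=y$. The Perron iteration of Meini and Poloni
\cite{MP}, as described in \cite[Section~3]{BMP}, produces positive vectors
$y_{k+1}$ such that $H_{y_k}\geq0$ and
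\begin{equation}\label{it}
 H_{y_k}y_{k+1}=\lambda_ky_{k+1},\qquad \lambda_k:=\rho(H_{y_k}),\qquad
 w^TH_{y_{k+1}}y_{k+1}=w^Ty_{k+1}.
\end{equation}
In those papers $w$ is the Perron vector of $R^T$; here any fixed $w>0$ will do.
The next result is \cite[Theorem~3]{BMP}. We follow the plan of the original
proof, arranged so that a zero limit needs no special treatment.

\begin{theorem}\label{limit}
Let $R$ be irreducible and $x^\ast>0$. If the positive iterates \eqref{it}
converge to a vector $y\leq e$, then $e-y=x^\ast$.
\end{theorem}
\begin{proof}
From \eqref{it} we get
\[
 \lambda_k-1=w^T(H_{y_k}-H_{y_{k+1}})\,\frac{y_{k+1}}{w^Ty_{k+1}}.
\]
The last factor is bounded, because $w$ and $y_{k+1}$ are positive, so
$\lambda_k\to1$. In the limit, $H_yy=y$ and, by continuity of the spectral
radius, $\rho(H_y)=1$. Thus $x:=e-y\geq0$ is a solution, and $x\geq x^\ast>0$.
Since $y\geq0$, we have $0\leq J_x\leq H_y$, whence $\rho(J_x)\leq1$ by
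Lemma~\ref{cw}. Theorem~\ref{main} gives $x=x^\ast$.
\end{proof}

\section{Handling a reducible $R$}\label{sec:red}

The two lemmas also suffice for the reduction of \cite[Theorem~1]{BMP}. Suppose
that $R_{ij}=0$ for all $j\leq M<i$, where $1\leq M<N$. In this section the
subscripts $1$ and $2$ denote the blocks formed by the first $M$ and the last
$N-M$ entries of a vector. The zero block of $R$ forces $b_{ijk}=0$ when $i>M$
and $\min(j,k)\leq M$, so $f_2$ depends on the second block only. Collecting
terms by their degree in the first block, we write
\[
 f_1(u,z)=c_z+L_zu+q(u,u),\qquad T_z:=I-L_z .
\]
Here $q$ is a nonnegative bilinear map, and the vector $c_z$ and the matrix
$L_z$ are nonnegative for $z\geq0$.

\begin{theorem}\label{red}
Let $R$ have the above block form, and let $x^\ast>0$.
\begin{enumerate}
\item A vector $x\geq0$ solves \eqref{qve} if and only if $T_{x_2}$ is
nonsingular and
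\begin{align}
 x_2&=f_2(x_2),\label{two}\\
 x_1&=T_{x_2}^{-1}c_{x_2}+T_{x_2}^{-1}q(x_1,x_1).\label{one}
\end{align}
In this case $T_{x_2}^{-1}\geq0$, so that \eqref{one} has nonnegative
coefficients.
\item The block $x_2^\ast$ is the minimal solution of \eqref{two}, and
$x_1^\ast$ is the minimal solution of \eqref{one} with $x_2=x_2^\ast$.
\end{enumerate}
\end{theorem}
\begin{proof}
When $T_{x_2}$ is nonsingular, \eqref{two} and \eqref{one} are a rearrangement
of \eqref{qve}. For the first part it is then enough to show that $L:=L_{x_2}$
has $\rho(L)<1$ for every solution $x$, as this gives
$T_{x_2}^{-1}=\sum_kL^k\geq0$. Otherwise, Lemma~\ref{cw} provides $d\geq0$,
$d\neq0$, with $Ld\geq d$. As $x_1\geq x_1^\ast>0$, we may scale $d$ so that
$u:=x_1-d$ is nonnegative and has a zero entry. Then
\[
 f_1(u,x_2)\leq f_1(x_1,x_2)-Ld\leq u,
\]
so $(u,x_2)$ is a supersolution. By Lemma~\ref{super}, $x_1^\ast\leq u$, which
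contradicts $x^\ast>0$.

For the second part, let $z$ solve \eqref{two}, and let $p$ be the entrywise
minimum of $z$ and $x_2^\ast$. By monotonicity, $(x_1^\ast,p)$ is a
supersolution, so $x_2^\ast\leq p\leq z$. Finally, if $u$ solves \eqref{one}
with $x_2=x_2^\ast$, then $(u,x_2^\ast)$ solves \eqref{qve}, so
$x_1^\ast\leq u$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For irreducible $R$, the minimality criterion for positive solutions amounts to
comparing the midpoint of two vectors with a multiple of the larger one. The
argument relies on the identity $J_{\theta x}=\theta J_x$, and therefore on the
absence of a linear term in \eqref{qve}. It covers the equation of \cite{BMP} in
full, but it does not apply as it stands to the general polynomial systems of
\cite{EKL,ESY}.

\begin{thebibliography}{10}

\bibitem{BKT} N.~G. Bean, N.~Kontoleon and P.~G. Taylor. Markovian trees:
properties and algorithms. \emph{Ann. Oper. Res.} 160 (2008), 31--50.

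\bibitem{BMP} D.~A. Bini, B.~Meini and F.~Poloni. On the solution of a quadratic
vector equation arising in Markovian Binary Trees. arXiv:1011.1233, 2010.

\bibitem{EGK} J.~Esparza, A.~Gaiser and S.~Kiefer. Computing least fixed points
of probabilistic systems of polynomials. \emph{Proc. STACS}, 2010.
arXiv:0912.4226.

\bibitem{EKL} J.~Esparza, S.~Kiefer and M.~Luttenberger. Computing the least
fixed point of positive polynomial systems. \emph{SIAM J. Comput.} 39 (2010),
2282--2335.

\bibitem{ESY} K.~Etessami, A.~Stewart and M.~Yannakakis. Polynomial time
algorithms for multi-type branching processes and stochastic context-free
grammars. \emph{Proc. STOC}, 2012. Cited from arXiv:1201.2374.

\bibitem{Har} T.~E. Harris. \emph{The Theory of Branching Processes}. Springer,
1963.

\bibitem{MP} B.~Meini and F.~Poloni. A Perron iteration for the solution of a
quadratic vector equation arising in Markovian Binary Trees. arXiv:1006.0577,
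2010.

\bibitem{Pol} F.~Poloni. Quadratic vector equations. \emph{Linear Algebra Appl.}
438 (2013), 1627--1644. Cited from arXiv:1004.1500.

\bibitem{Tar} A.~Tarski. A lattice-theoretical fixpoint theorem and its
applications. \emph{Pacific J. Math.} 5 (1955), 285--309.

\bibitem{Wie} H.~Wielandt. Unzerlegbare, nicht negative Matrizen.
\emph{Math. Z.} 52 (1950), 642--648.

\end{thebibliography}

\end{document}
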